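# Delight Is Asymptotically Bayes-Optimal for Any Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Delight-gated exploration tries an action when its expected improvement times its surprisal exceeds a price. The rule matches optimal search when one pull reveals an action's value, but it has no regret guarantee under noise. We study Bernoulli bandits with $K$ arms and horizon $T$, set the price proportional to $1/T$, and take actions in order of reservation value. We prove that the resulting Bayes regret is $1+o(1)$ times that of the Bayes-optimal policy, uniformly in $K$. The proof determines the optimal Bayes regret, including its constant, for every growth rate of $K$. Between the known $\log^2T$ law for fixed $K$ and the known $\sqrt{2T}$ law for infinitely many arms lies a staircase: under the uniform prior, the optimal regret is asymptotic to $jK$ when $T^{1/(j+2)}\ll K\ll T^{1/(j+1)}$. Both the ordering and the surprisal matter. Without the first, regret can be linear. Without the second, it can exceed the optimum by half.

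## 1 Introduction

The Bayes regret of the Bernoulli bandit is known sharply at two extremes. With a fixed number of arms it grows as $\log^2T$, and the cost comes from separating near ties [Lai, 1987]. With infinitely many arms and a uniform prior it grows as $\sqrt{2T}$, and the problem is when to stop trying new arms [Berry et al., 1997; Bonald and Proutière, 2013]. The two results use different algorithms. In between, the available upper and lower bounds differ by logarithmic factors [Bayati et al., 2020].

Osband [2026] proposes *delight-gated exploration* (DE) for problems with too many actions to resolve. DE overrides a greedy host only with actions whose expected improvement times surprisal clears a price. That paper shows that the gate is the eligibility test in Weitzman's Pandora problem, where an inspection reveals an action's value. It leaves the Bayes regret under noisy rewards open. Its analysis also holds surprisal constant, so it does not say what the product contributes.

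We answer both questions for DE run in Pandora's order. One closed-form rule, which does no planning and does not use $K$, matches the Bayes-optimal dynamic program to first order for all $K$ at once.

There are three contributions. First, we prove this uniform optimality for priors with any polynomial tail exponent (Section 3.1). Second, we compute the optimal Bayes regret in every regime, which reveals an infinite sequence of phase transitions (Section 3.2). Third, we show that the original randomized override can have linear Bayes regret, and that constant surprisal loses the optimal constant (Section 3.3).

## 2 Algorithm

### 2.1 Bernoulli Bandits

There are $K\ge2$ Bernoulli arms with means $\mu_a$. We work with the failure rates $X_a=1-\mu_a$ and write $X_*=\min_aX_a$.

**Assumption 1 (Prior).** The $X_a$ are i.i.d. with density
$$g(x)=x^{\alpha-1}(1-x)^{\beta-1}\tilde g(x),$$
where $\alpha>0$, $\beta\ge1$, and $\tilde g$ is positive and continuously differentiable on $[0,1]$.

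The uniform prior has $\alpha=\beta=1$. The distribution function satisfies $G(y)\asymp y^\alpha$, so $\alpha$ is the tail exponent of Osband [2026]. A policy that pulls arm $a$ a total of $N_a$ times in $T$ rounds has Bayes regret
$$R_{K,T}=\mathbb E\sum_a(X_a-X_*)N_a .$$
Let $R^*_{K,T}$ be the minimum over all policies.

### 2.2 Definition

Let $m_a$ be the posterior mean of $\mu_a$. Let $\mathrm{EI}_a(z)$ be the posterior expectation of $(\mu_a-z)^+$. We measure surprisal under a host that chooses $a$ with probability proportional to $1/(1-m_a)$. If the best posterior mean is $z$, the relative surprisal of $a$, capped at a fixed $L>0$, is
$$\ell_a(z)=\min\Big\{\log\frac{1-m_a}{1-z},\,L\Big\}.$$
The reservation index of an arm is the highest baseline at which it would pass the gate, or its mean if there is no such baseline:
$$z_a=\max\big(\{m_a\}\cup\{z\in[m_a,1):\ \mathrm{EI}_a(z)\,\ell_a(z)\ge\lambda\}\big).\tag{1}$$

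> **Ordered DE.** Set $\lambda=L/T$. In each round, pull the arm with the largest $z_a$. Break ties by smallest label.

The ordering and the $1/T$ scale of the price come from the revealed-value analysis of Osband [2026]. The rule differs from Algorithm 1 of that paper in three ways. It selects by index instead of sampling in proportion to delight. It does not limit the override rate. It evaluates surprisal at the trial baseline $z$, under the host above, so the greedy arm also receives an index.

A colder host, proportional to $(1-m_a)^{-1/\theta}$ for fixed $\theta>0$, gives the same policy with $L$ replaced by $\theta L$.

### 2.3 An Inspection-Cost View

The following heuristic explains the choice of surprisal. Over $T$ rounds, the gate charges $L/\ell_a$ units of regret for inspecting arm $a$. For an arm far below the baseline the charge is one, which is the cost of playing until the next failure. For an arm at a small gap $\Delta$ from a baseline with failure rate $y$, the charge is about $Ly/\Delta$. Resolving that gap takes about $y/\Delta^2$ pulls at regret $\Delta$ each. Capped surprisal therefore has the right scale in both cases.

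## 3 Results

### 3.1 One Rule for Every Number of Arms

**Theorem 1 (Uniform Bayes optimality).** Under Assumption 1, for every fixed $L>0$, the Bayes regret of ordered DE satisfies
$$\lim_{T\to\infty}\ \sup_{K\ge2}\ \frac{R^{\mathrm{DE}}_{K,T}}{R^*_{K,T}}=1 .$$

### 3.2 The Optimal Regret Is a Staircase

Three quantities describe the optimal regret.

*Near ties.* Put $\psi(y)=y(1-y)g(y)$ and $c_K=\frac K2\,\mathbb E\,\psi(\min_{a<K}X_a)$. The ratio $\psi/G$ is bounded and tends to $\alpha$ at zero, and $\mathbb E\,G(\min_{a<K}X_a)=1/K$. Hence $c_K\to\alpha/2$.

*Repeated failures.* Let $\nu_j$ be the time of the $j$th failure of an arm drawn from the prior, with $\nu_0=0$. Put $Z(n,f)=\int_0^1x^f(1-x)^{n-f}g(x)\,dx$ and
$$\xi_j=\frac{\tilde g(0)}{(\alpha+j)(\alpha+j+1)Z(\nu_j,j)},\qquad \phi_j(u)=\mathbb E\min\{u\xi_j,1\}.$$
The function $\phi_j$ rises from $0$ to $1$.

*Fresh arms.* Let $y_0$ solve $T\,\mathbb E(y_0-X_1)^+=1$. Then $y_0\asymp T^{-1/(\alpha+1)}$.

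**Theorem 2 (Bayes regret for every $K$).** Under Assumption 1, let $T\to\infty$ with $K=K_T\ge2$. In each regime below, both $R^*_{K,T}$ and $R^{\mathrm{DE}}_{K,T}$ equal $(1+o(1))\Psi$.

**(I)** If $\log K=o(\log T)$, then
$$\Psi=c_K\log^2T+\alpha K\,\frac{\log T}{\log K}.$$

**(II)** If $\log K/\log T\to\alpha/\rho>0$ and $KG(y_0)\to0$, then
$$\Psi=K\Big(j+\mathbb E\,\phi_j\big(TX_*^{\alpha+1+j}\big)\Big),$$
where $j\ge0$ is any integer with $|\rho-\alpha-1-j|<1$.

**(III)** If $\liminf KG(y_0)>0$, then
$$\Psi=T\,\mathbb E(y_0-X_*)^+ .$$

In (II) we have $\rho\ge\alpha+1$, so a suitable $j$ exists. Every sequence $K_T$ has a subsequence in one of the three regimes, and the proof applies along subsequences. Theorem 2 therefore implies Theorem 1.

For the uniform prior, the theorem gives the following table. Here $a\ll b$ means $a/b\to0$.

| Number of arms | Optimal Bayes regret, attained by ordered DE |
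|---|---|
| $K$ fixed | $\frac{K-1}{2(K+1)}\log^2T$ |
| $K\to\infty$, $K=T^{o(1)}$ | $\frac12\log^2T+K\log T/\log K$ |
| $T^{1/(j+2)}\ll K\ll T^{1/(j+1)}$, fixed $j\ge1$ | $jK$ |
| $K\sim k\sqrt T$ | $\big(\sqrt2-(1-e^{-\sqrt2k})/k\big)\sqrt T$ |
| $K\gg\sqrt T$ | $\sqrt{2T}$ |

For the third row, use (II) with index $j$ if $\rho>j+1$, and with index $j-1$ if $\rho=j+1$. In this range a typical arm is dropped at exactly its $j$th failure. The first and last rows recover the two classical laws.

### 3.3 Order and Surprisal Both Matter

**Proposition 1 (Proportional sampling can have linear regret).** Take the uniform prior. Run Algorithm 1 of Osband [2026] with a greedy host, any override schedule, and any price $\lambda\le L/100$. There are absolute constants $c,C>0$ such that its Bayes regret is at least $cT$ whenever $K\ge CT^2$.

This range of prices contains that paper's default, and it contains the horizon price once $T\ge100$.

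**Proposition 2 (Constant surprisal is suboptimal).** Take the uniform prior and $K=2$. Replace $\ell_a(z)$ by $L$ in (1), and use any price $\lambda=T^{-1+o(1)}$. The Bayes regret is then at least $(3/2-o(1))R^*_{2,T}$.

Appendix E proves both propositions.

## 4 Why It Works: One Arm Against a Fixed Level

From here on, $T$ is large, and $c,C$ are positive constants that depend only on $g$ and $L$. A subscript marks further dependence.

Consider one arm with failure rate $X$. Let $\mathcal F_n$ be generated by its first $n$ rewards, and let $f_n$ count the failures among them. Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $X=x$. Define
$$\bar x_n=\mathbb E[X\mid\mathcal F_n],\qquad U_n(y)=\mathbb E[(y-X)^+\mid\mathcal F_n],\qquad h_n(y)=\min\{L^{-1}\log(\bar x_n/y),1\}.$$
One minus the index (1) is
$$w_n=\min\big(\{\bar x_n\}\cup\{y\in(0,\bar x_n]:TU_n(y)h_n(y)\ge1\}\big).$$
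The policy pulls the arm with the smallest $w$. For large $T$ we have $w_0=y_0$. The definition and continuity give two facts.

- **Open gate.** If $w_n\le y<\bar x_n$, then $TU_n(y')h_n(y')\ge1$ for some $y'\le y$. In particular $TU_n(y)\ge1$.
- **Closed gate.** If $w_n\ge y$, then $\bar x_n\ge y$, and $TU_n(y')h_n(y')\le1$ for all $y'\le y$.

For a level $y\in[y_0,1)$, define
$$\tau^+(y)=T\wedge\min\{n\ge0:w_n>y\},\qquad \tau^-(y)=T\wedge\min\{n\ge0:w_n\ge y\}.$$
Let $\tau$ be either of these. Its *search cost*, *discard cost* and *wasted time* are
$$s(y)=\mathbb E[(X-y)^+\tau],\qquad d(y)=T\,\mathbb E[(y-X)^+;\tau<T],\qquad q(y)=\mathbb E[\tau;\ X\ge y\text{ or }\tau<T].$$
Put $r=s+d$. Every statement about these quantities holds for both signs unless a superscript specifies one.

### 4.1 Many Arms Reduce to One

Draw all reward sequences in advance. For each arm put $M=\max_{n<T}w_n$ and $\kappa=\max\{X,M\}$, so that $\kappa\ge y_0$. Let $B$ minimize $\kappa_a$ over all arms, and let $b(a)$ minimize it over arms other than $a$. Break ties by smallest label. Put $Y=\kappa_B$ and $Y_a=\kappa_{b(a)}$.

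Let $\tau_a$ be arm $a$'s time $\tau^+(Y_a)$ if $a<b(a)$, and its time $\tau^-(Y_a)$ otherwise. Both the level and the sign are independent of arm $a$.

**Lemma 1 (Reduction).** For $a\ne B$, we have $Y_a=Y$, and either $X_a\ge Y$ or $\tau_a<T$. Under ordered DE,
$$\sum_a(X_a-X_*)N_a\le T(X_B-X_*)+\sum_{a\ne B}(X_a-Y_a)^+\tau_a+W,\qquad W=(Y-X_B)\sum_{a\ne B}\tau_a.\tag{2}$$
Consequently,
$$R^{\mathrm{DE}}_{K,T}\le\sum_a\mathbb E\,r(Y_a)+\mathbb EW.\tag{3}$$

*Proof.* Let $a\neq B$. Then $b(a)=B$ and $\kappa_a\ge Y$, with strict inequality if $a<B$. If $X_a<Y$, then $M_a=\kappa_a$, so $\tau_a<T$.

Arm $b(a)$ has $w\le Y_a$ in every round. The selection rule therefore gives $N_a\le\tau_a$. The regret equals
$$T(X_B-X_*)+\sum_{a\ne B}(X_a-Y)N_a+(Y-X_B)\sum_{a\ne B}N_a,$$
which proves (2).

If the best arm $a$ is not $B$, then $X_a<X_B\le Y_a$ almost surely. The first term of (2) is then at most $T(Y_a-X_a)^+\mathbf 1\{\tau_a<T\}$. Conditioning on the other arms gives (3). ∎

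The remaining lemmas of this section are proved in Appendix B.

### 4.2 Good Arms Stay In

A closed gate certifies that little upside remains. Optional stopping turns this certificate into a bound on the discard cost.

**Lemma 2 (Discard cost and wasted time).** Let $\gamma=\min\{\alpha,1\}/4$. For $y\in[y_0,1)$,
$$d(y)\le C(1+y^\alpha\log T),\qquad q(y)\le Cy^{\gamma-1}\sqrt{Ty^{\alpha+1}\log T}.$$

### 4.3 Bad Arms Leave on Time

Near a tie, expected improvement and surprisal each contribute a factor of about $n^{-1/2}$. The gate therefore closes when the log-likelihood ratio reaches about $\log(T/n)$, which is Lai's boundary. Far from a tie, each failure multiplies expected improvement by about $y$.

**Lemma 3 (Search cost).** For $\eta\in(0,1/8)$ and $y\in[y_0,1)$,
$$s(y)\le(1+C\eta)\Big[\tfrac12\psi(y)\log^2T+\frac{\log T}{\log(e/y)}\Big]+C_\eta\big(1+y^{\alpha\eta}\log T\big).$$

Lemmas 2 and 3 imply $r(y)\le C\log^2T$.

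### 4.4 At Small Levels, Each Failure Is an Inspection

When $y$ is polynomially small, at most one failure count presents a close decision. At that count, continuing costs one more failure and stopping forfeits $TU_n(y)$. The gate chooses the cheaper option.

**Lemma 4 (The gate is an asymptotically optimal stopping rule).** Let $y=y_T\ge y_0$ satisfy $\log T/\log(1/y)\to\rho<\infty$. Let $j\ge0$ be an integer with $|\rho-\alpha-1-j|<1$, and put $\Phi=j+\phi_j(Ty^{\alpha+1+j})$.

(a) $r(y)\le\Phi+o(1)$.

(b) If $\rho=\alpha+1$, then $s(y)\le1+o(1)$ and $d^+(y)\to0$.

(c) If $0\le u_T\to0$, then uniformly over stopping times $N\le T$,
$$\mathbb E\big[(X-u_T)^+N+(y-X)^+(T-N)\big]\ge\Phi-o(1).$$

The lemma holds along every such sequence. Its error terms are therefore uniform over any range of $y$ whose endpoints have the same $\rho$.

The next lemma says that $\kappa$ has asymptotically the law of $\max\{X,y_0\}$, as it would if pulls revealed values.

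**Lemma 5 (Law of $\kappa$).** Let $H(y)=\mathbb P(\kappa\le y)$. There are $\epsilon_T\to0$ such that $(1-\epsilon_T)G\le H\le G$ on $[y_0,1]$.

Appendix C combines these lemmas into the upper bounds of Theorem 2. Appendix D proves the matching lower bounds.

## 5 Limitations and Open Problems

Theorem 1 is asymptotic in $T$ and gives no rate. It assumes a known horizon and a correctly specified common prior. We report no experiments.

The positive result concerns ordered DE with unlimited overrides. For the original greedy-host algorithm we prove only the negative result in Proposition 1. The best regret under a limited override rate remains open.

Lemma 4 relies on Bernoulli rewards. When the best arms almost never fail, a single failure is strong evidence at unit cost. Gaussian noise has no such feature, and we make no claim for it or for correlated arms.

## 6 Related Work

Lai [1987] found the $\log^2T$ law for fixed $K$ and the boundary $\log(T/n)$ that attains it; Kaufmann [2018] discusses the Bernoulli case. Our lower bound in regime (I) follows the change-of-measure method of Lai and Robbins [1985] and Lai [1987].

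For infinitely many arms, Berry et al. [1997] gave the $\sqrt{2T}$ lower bound. Bonald and Proutière [2013] approached it with a two-target algorithm and treated polynomial tails. Chan and Hu [2018] attained the optimal constant with a confidence-bound rule whose target is our $y_0$.

For finite but growing $K$ and $\alpha=1$, Bayati et al. [2020] proved a lower bound of order $\min\{K,\sqrt T\}$ and matched it up to logarithmic factors. Overman and Bayati [2026] obtained $\tilde O(K+T/K)$ for annealed softmax. Theorem 2 removes the logarithmic gaps for Bernoulli rewards under Assumption 1 and identifies the constants. Chan and Hu [2019] found sharp frequentist constants for growing $K$, with Gaussian rewards and gaps that are not polynomially small.

The index (1) adapts the delight reservation index of Osband [2026], which builds on Weitzman [1979]. Related indices that treat one pull as revealing appear in Gutin and Farias [2016] and Xie et al. [2024]. Our running maximum $M$ follows the prevailing charge of Weber [1992]. The variable $\kappa$ and the accounting in regime (III) follow the capped values of Kleinberg et al. [2016].

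## 7 Conclusion

In Bernoulli bandits, ordered DE attains the optimal Bayes regret to first order for every number of arms. Surprisal supplies the correct cost of a noisy inspection: inversely proportional to the gap near a tie, and one failure far from it. The first cost produces Lai's constant. The second produces the staircase and the infinite-armed law.

## A Bernoulli Technical Lemmas

The Bernoulli divergence is $\mathrm{kl}(p,y)=\int_y^p\frac{p-u}{u(1-u)}\,du$. It therefore equals $(p-y)^2/(2u(1-u))$ for some $u$ between $p$ and $y$. It also satisfies
$$p\log\frac{p}{ey}\le\mathrm{kl}(p,y)\le\frac{(p-y)^2}{y(1-y)}.$$

For $0<y'\le y\le\bar x_n$, surprisal is comparable to a relative gap:
$$c\min\Big\{1,\frac{\bar x_n-y'}{y}\Big\}\le h_n(y')\le C\,\frac{\bar x_n-y'}{y}.\tag{4}$$
The lower bound uses $\log(1+u)\ge\frac12\min\{u,1\}$. The upper bound uses $\log(1+u)\le u$ when $y'\ge y/2$, and $h_n\le1$ otherwise.

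**Lemma 6 (Posterior bounds).** Let $n\ge1$, $n'=n+\alpha+\beta$ and $p_n=(f_n+\alpha)/n'$.

(a) $\bar x_n\ge cp_n$, and $|\bar x_n-p_n|+|p_n-f_n/n|\le C/n$.

(b) For $y\le p_n$, $\;U_n(y)\le\mathbb P(X\le y\mid\mathcal F_n)\le Ce^{-n'\mathrm{kl}(p_n,y)}$.

(c) For $k\ge1$, $\;\mathbb E[|X-\bar x_n|^{2k}\mid\mathcal F_n]\le C_kn^{-k}$.

*Proof.* Put $a=n'p_n$ and $b=n'-a$. The posterior density is within constant factors of the $\mathrm{Beta}(a,b)$ density, so $\bar x_n\ge cp_n$. The derivative of $x^a(1-x)^b\tilde g(x)$ integrates to zero. Thus
$$n'\bar x_n-a=\mathbb E[X(1-X)\tilde g'(X)/\tilde g(X)\mid\mathcal F_n],$$
and the right side is bounded. This gives (a).

Part (b) follows from the standard Beta tail bound [Dümbgen, 1998], which we recall. Write a Beta variable as $V/(V+V')$, with independent Gamma variables of shapes $a$ and $b$. Markov's inequality gives
$$\mathbb P\big((1-y)V\le yV'\big)\le(1+u(1-y))^{-a}(1-uy)^{-b}.$$
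At $u=(p_n-y)/(y(1-y))$ the right side is $e^{-n'\mathrm{kl}(p_n,y)}$.

The same bound holds for the upper tail. Since $\mathrm{kl}(p,y)\ge2(p-y)^2$, integrating the tails and using (a) gives (c). ∎

**Lemma 7 (Separation).** Let $\Delta=|x-y|>0$ and $n^*=\max\{x,y\}\Delta^{-2}\log T$. If $x>y$, then $\mathbb E_x\tau\le\min\{T,Cn^*\}$. If $x<y$, the same bound holds for $\mathbb E_x[\tau;\tau<T]$.

*Proof.* Take $C_0$ large and consider all $n\in[C_0n^*,T]$. By Bernstein's inequality and a union bound, $|f_n/n-x|\le\Delta/4$ for all these $n$, except with probability $1/T$. Since $n^*\ge\Delta^{-1}\log T$, Lemma 6(a) then places $p_n$ and $\bar x_n$ within $\Delta/2$ of $x$.

If $x<y$, this gives $w_n\le\bar x_n<y$. If $x>y$, it gives $\bar x_n>y$ and $\mathrm{kl}(p_n,y)\ge\Delta^2/(16x)$. Lemma 6(b) yields $TU_n(y)<1$, so $w_n>y$. The exceptional event adds at most one to either expectation. ∎

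## B Proofs for Section 4

### Proof of Lemma 2

**Discard cost.** On $\{\tau<T\}$ the gate is closed at level $y$. Put
$$U=U_\tau(y),\qquad D=\mathbb E[|X-y|\mid\mathcal F_\tau]=2U+\bar x_\tau-y,\qquad y'=y-U/2>0.$$
The function $U_\tau$ is 1-Lipschitz, so $U_\tau(y')\ge U/2$. Also $\bar x_\tau-y'\ge D/4$. The closed gate and (4) give $TU\le C+Cy/D$. Combining this with $TU\le TD$ gives
$$TU\le C+\frac{Cy}{D+\sqrt{y/T}}.$$
By Jensen's inequality,
$$TU_\tau(y)\mathbf 1\{\tau<T\}\le C+C\,\mathbb E[\zeta\mid\mathcal F_\tau],\qquad \zeta=\frac{y\,\mathbf 1\{X<2y\}}{|X-y|+\sqrt{y/T}}.\tag{5}$$
We have $\zeta\le2$ when $X<y/2$, and $g\le Cy^{\alpha-1}$ on $[y/2,2y]$. Hence $\mathbb E\zeta\le Cy^\alpha\log T$. The first claim follows because $d(y)=\mathbb E[TU_\tau(y);\tau<T]$.

**Wasted time.** Integrate Lemma 7 against $g$. The interval $[y/2,2y]$ contributes at most
$$Cy^{\alpha-1}\sqrt{yT\log T}=Cy^{\alpha/2-1}\sqrt{Ty^{\alpha+1}\log T}.$$
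Elsewhere $n^*\le C\log T/\max\{x,y\}\le Cx^{-2\gamma}y^{2\gamma-1}\log T$, which contributes at most $Cy^{2\gamma-1}\log T$. This is also within the claimed bound, because $Ty^{\alpha+1-2\gamma}\ge cy_0^{-2\gamma}\ge c\log T$. ∎

### Proof of Lemma 3

Write $\Delta=x-y$. We split $s(y)=\int_y^1\Delta\,\mathbb E_x[\tau]\,g(x)\,dx$ into three zones.

**Near zone: $\Delta\le\eta y$.** Consider $n\ge C_\eta y/\Delta^2$, with $C_\eta\geq 1$ large enough that the error in Lemma 6(a) is at most $\eta\Delta/2$. Call such an $n$ *typical* if $p_n\ge x-\eta\Delta$. By Chernoff's bound, $n$ is atypical with probability at most $e^{-n\eta^2\Delta^2/(8x)}$. The expected number of atypical $n$ is thus at most $C_\eta y/\Delta^2$.

Let $n<\tau$ be typical. Then $w_n\le y<\bar x_n$. The open gate and (4) give, for some $y'\le y$,
$$1\le\frac{CT}{y}U_n(y')(\bar x_n-y')\le\frac{CT}{y}\,\mathbb E[(\bar x_n-X)^2\mathbf 1\{X\le y\}\mid\mathcal F_n]\le\frac{C_\eta T}{yn}\,e^{-(1-\eta)n\,\mathrm{kl}(p_n,y)}.$$
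The last step is Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$, together with Lemma 6(b,c). Moreover,
$$\mathrm{kl}(p_n,y)\ge\mathrm{kl}(x-\eta\Delta,y)\ge\frac{(1-\eta)^2\Delta^2}{2(1+\eta)y(1-y)},\qquad \frac{T}{yn}\le\frac{T\Delta^2}{y^2}.$$
Solving for $n$ and counting the integers $n<\tau$ gives
$$\mathbb E_x\tau\le(1+C\eta)\frac{2y(1-y)}{\Delta^2}\log^+\frac{T\Delta^2}{y^2}+\frac{C_\eta y}{\Delta^2}.$$

Use this bound for $\Delta\ge\sqrt{y/T}$, and use $\tau\le T$ for smaller $\Delta$. Since $\beta\ge1$, we have $g(x)\le(1+C\eta)g(y)$ in this zone. Also
$$\int_0^y\Delta^{-1}\log^+(T\Delta^2/y^2)\,d\Delta=\tfrac14\log^2T.$$
The zone therefore contributes at most $(1+C\eta)\frac12\psi(y)\log^2T+C_\eta y^\alpha\log T$.

**Middle zone: $(1+\eta)y<x\le y^\eta$.** Lemma 7 gives $\Delta\,\mathbb E_x\tau\le C_\eta\log T$ for every $x>(1+\eta)y$. This zone contributes at most $C_\eta y^{\alpha\eta}\log T$. If $y$ exceeds a constant $y_\eta$, the same bound covers all remaining $x$. We may thus assume $y\le y_\eta$, with $y_\eta$ as small as needed.

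**Far zone: $x>y^\eta$.** Put $\theta=y^{2\eta}$. If $p_{\nu_i}\ge\theta$, Lemma 6 gives $\bar x_{\nu_i}>y$ and $TU_{\nu_i}(y)\le CT(ey/\theta)^i$. The last quantity is below one for all $i\ge J$, where $J$ is an integer with
$$1\le J\le(1+C\eta)\frac{\log T}{\log(e/y)}+C.$$
For $i\ge J$, the event $f_\tau>i$ therefore forces $p_{\nu_i}<\theta$, and hence $\nu_i>i/(2\theta)$. Now $\mathbb E_xe^{x\nu_i/2}\le4^i$ and $x/\theta\ge y^{-\eta}$. Markov's inequality gives
$$\mathbb P_x(f_\tau>i)\le e^{-i}\qquad(i\ge J).\tag{6}$$
By Wald's identity, $\Delta\,\mathbb E_x\tau\le x\,\mathbb E_x\tau=\mathbb E_xf_\tau\le J+1$. Adding the three zones proves the lemma. ∎

### Proof of Lemma 4

For a fixed history with $n$ pulls and $f$ failures, as $y\to0$,
$$U_n(y)\sim\frac{\tilde g(0)\,y^{\alpha+1+f}}{(\alpha+f)(\alpha+f+1)Z(n,f)}.$$
Fix a reward sequence with $\nu_{j+1}<\infty$, and put $V=TU_{\nu_j}(y)$. The condition on $j$ gives three facts:

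- $TU_n(y)\to\infty$ for $n<\nu_j$;
- $\min\{V,1\}=\min\{Ty^{\alpha+1+j}\xi_j,1\}+o(1)$;
- $TU_{\nu_{j+1}}(y)\to0$.

Also, $U_n(y)$ strictly increases with each success, because a success reweights the posterior by the decreasing function $1-x$.

**Part (a).** For large $T$, $h_n(y)=1$ for all $n\le\nu_{j+1}$. At these times, $TU_n(y)>1$ implies $w_n<y$, and $TU_n(y)<1$ implies $w_n>y$. So either $\tau=\nu_j$ and $V\le1$, or $\tau=\nu_{j+1}$ and $V\ge1$. In both cases
$$f_\tau+TU_\tau(y)=j+\min\{V,1\}+o(1).$$

Fix $\eta=1/10$. Since $y$ is polynomially small, the near and middle zones of Lemma 3 contribute $o(1)$. Hence
$$r(y)\le\mathbb E\big[f_\tau\mathbf 1\{X>y^\eta\}+TU_\tau(y)\mathbf 1\{\tau<T\}\big]+o(1).$$
The first term in the expectation is uniformly integrable by (6), since $J$ is bounded. The second is uniformly integrable by (5), since $\mathbb E\zeta\to0$. The pathwise estimate thus passes to expectations.

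**Part (b).** Take $j=0$. Since $w_0=y_0\le y$, we have $\tau^+>0$. Thus $\tau^+=\nu_1$ for large $T$, so $f_{\tau^+}\to1$ and $TU_{\tau^+}(y)\to0$. Uniform integrability and $\tau^-\le\tau^+$ give the claim.

**Part (c).** Fix $n_0$. By Wald's identity and optional stopping, the left side is at least
$$\mathbb E\big[f_{N\wedge n_0}+(T-n_0)U_N(y)\mathbf 1\{N<n_0\}\big]-u_Tn_0.$$
Consider the event $\nu_{j+1}\le n_0$. If $N\ge\nu_{j+1}$, the integrand is at least $j+1$. If $N<\nu_j$, it exceeds $j+1$ for large $T$. Otherwise it is at least $j+(1-n_0/T)V$.

Only finitely many histories are involved, so these estimates are uniform in $N$. The expectation is at least $\Phi-(j+1)\mathbb P(\nu_{j+1}>n_0)-o(1)$. Let $n_0\to\infty$. ∎

### Proof of Lemma 5

Put $Q=Ty^{\alpha+1}$, so $Q\ge c$. We have $G(y)-H(y)=\mathbb P(X\le y,\ \tau^+(y)<T)$. For $\delta\in(0,1]$, split according to whether $X>(1-\delta)y$. This gives
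$$0\le G(y)-H(y)\le C\delta y^\alpha+\frac{d^+(y)}{T\delta y}\le CG(y)\Big(\delta+\frac{d^+(y)}{\delta Q}\Big).$$
It suffices to show that $d^+(y)/Q\to0$ uniformly. For $y\le y_0\log T$, this follows from Lemma 4(b). For larger $y$, Lemma 2 bounds the ratio by $C/Q+C\log T/(Ty)$, which tends to zero uniformly. ∎

## C Proof of Theorem 2: Upper Bounds

### Regimes (I) and (II)

Here $Ky_0^\alpha\to0$. By Lemma 5, for all $y\le1$,
$$\mathbb P(Y_a>y)\le(1-H(y))^{K-2}\le Ce^{-cKy^\alpha}.\tag{7}$$
In particular, $\mathbb EY_a^k\le C_kK^{-k/\alpha}$ for $k>0$. Lemma 5 also gives weak limits. For fixed $K$, $Y_a$ converges in law to the minimum of $K-1$ prior draws. For $K\to\infty$, $K^{1/\alpha}Y_a$ and $K^{1/\alpha}X_*$ have the same limit law on $(0,\infty)$.

**The remainder $W$.** For any $y$, Lemma 2 gives
$$\mathbb E[((M-X)^+)^2;M\le y]\le2\int_0^y\mathbb E[(u-X)^+;M>u]\,du\le\frac{Cy\log T}{T}.$$
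Indeed, the integrand equals $d^+(u)/T$ for $u\ge y_0$ and is at most $1/T$ for $u<y_0$. By Cauchy–Schwarz,
$$\mathbb E[\kappa-X;\ \kappa\le y]\le C\sqrt{y^{\alpha+1}\log T/T}.$$

On the event $y/2<Y\le y$, expand $W$ as a sum over ordered pairs $(B,a)$. The other $K-2$ arms must have $\kappa>y/2$. By the first claim of Lemma 1, arm $a$ contributes at most $q(\kappa_B)$ in conditional expectation. Independence, Lemma 2 and (7) give
$$\mathbb E[W;\ y/2<Y\le y]\le CK^2y^{\alpha+\gamma}e^{-cKy^\alpha}\log T.$$
Summing over $y=2^{-i}$ gives $\mathbb EW\le CK^{1-\gamma/\alpha}\log T$.

In both regimes, $\Psi$ has the order of $\log^2T+K\log T/\log K$. For $j=0$ in (II), this uses that $TX_*^{\alpha+1}\to\infty$ in probability. Any term $K^{1-\delta}\log T$ with fixed $\delta>0$ is therefore $o(\Psi)$. By (3), it remains to bound $\sum_a\mathbb Er(Y_a)$.

**Regime (I).** Lemmas 2 and 3 bound this sum by
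$$(1+C\eta)\Big[\frac K2\,\mathbb E\psi(Y_1)\log^2T+K\log T\;\mathbb E\frac1{\log(e/Y_1)}\Big]+C_\eta\big(K+K^{1-\eta}\log T\big).$$
The last term is $o(\Psi)$. Pass to a subsequence on which $K$ is fixed or tends to infinity. In either case, weak convergence and the moment bounds give $\frac K2\mathbb E\psi(Y_1)=c_K+o(1)$.

For fixed $K$, the second term in brackets is $O(\log T)$. For $K\to\infty$, applying (7) at $y=K^{-(1-\eta)/\alpha}$ gives
$$\mathbb E\frac1{\log(e/Y_1)}\le\frac{\alpha}{(1-\eta)\log K}+Ce^{-cK^\eta}.$$
Let $T\to\infty$ and then $\eta\to0$.

**Regime (II).** Define the window
$$I=\{y\ge y_0:\ (\log T)^{-3}\le Ky^\alpha\le\log T\}.$$
By (7) and $H\le G$, we have $\mathbb P(Y_a\notin I)=O((\log T)^{-3})$. Since $r\le C\log^2T$, that event contributes $o(1)$. On $I$, Lemma 4(a) applies, so
$$\mathbb Er(Y_a)\le j+\mathbb E\phi_j(TY_a^{\alpha+1+j})+o(1).$$
The function $u\mapsto\phi_j(e^u)$ is bounded and 1-Lipschitz. The variables $\log(K^{1/\alpha}Y_a)$ and $\log(K^{1/\alpha}X_*)$ have the same weak limit, so their bounded-Lipschitz distance tends to zero. We may therefore replace $Y_a$ by $X_*$ at a cost of $o(1)$. Summing over arms gives $(1+o(1))\Psi$.

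### Regime (III)

Constants may now depend on a lower bound for $KG(y_0)$. We have $\Psi\asymp Ty_0\asymp1/G(y_0)$.

Let $O_a$ be the event that $\kappa_b>y_0$ for all $b<a$. It depends only on the other arms. Outside $O_a$, we have $\tau_a=\tau^-(y_0)=0$. Put $A=\sum_a\mathbb P(O_a)$, so that $A\le1/H(y_0)=O(\Psi)$.

Let $\bar y=y_0(\log T)^{2/\alpha}$. Lemma 5 gives $T\,\mathbb P(Y>\bar y)\to0$, so the regret on that event is negligible. On $\{Y\le\bar y\}$ we use (2).

- By Lemma 4(b), the second term contributes at most $(1+o(1))A$.
- By Lemma 2, $W$ contributes at most $A\sup_{y_0\le y\le\bar y}y\,q(y)=o(A)$.
- The first term contributes at most $T\,\mathbb E(Y-X_*)-T\,\mathbb E(Y-X_B)$.

On $O_a\cap\{\kappa_a=y_0\}$ we have $B=a$. Hence, by Lemma 4(b),
$$T\,\mathbb E(Y-X_B)\ge A\,T\,\mathbb E[(y_0-X)^+;M=y_0]=A\,(1-d^+(y_0))=(1-o(1))A.$$
The terms of order $A$ cancel, leaving $R^{\mathrm{DE}}_{K,T}\le T\,\mathbb E(Y-X_*)+o(\Psi)$. Finally, Lemma 5 gives
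$$\mathbb EY-\mathbb E\max\{X_*,y_0\}=\int_{y_0}^1\big[(1-H)^K-(1-G)^K\big]\le\epsilon_T\int_0^1KGe^{-cKG}\le C\epsilon_TK^{-1/\alpha}=o(y_0).$$
Thus $R^{\mathrm{DE}}_{K,T}\le(1+o(1))\Psi$. ∎

## D Proof of Theorem 2: Lower Bounds

Fix an optimal policy and write $R=R^*_{K,T}$. Let $\mathcal G_a$ be generated by the policy's random seed and by the means and reward sequences of all arms other than $a$. Given $\mathcal G_a$, the count $N_a$ is a stopping time for arm $a$'s rewards. In particular, $\{N_a=0\}\in\mathcal G_a$.

Let $X_{-a}=\min_{b\ne a}X_b$, and let $X_{(2)}$ be the second smallest failure rate. The regret has two exact forms:
$$\sum_a(X_a-X_*)N_a=\sum_a(X_a-X_{-a})^+N_a,\tag{8}$$
$$\sum_a(X_a-X_*)N_a=\sum_a\big[(X_{-a}-X_a)^+(T-N_a)+(X_a-X_{(2)})^+N_a\big].\tag{9}$$
For (9), split each positive gap $X_a-X_*$ at $X_{(2)}$.

### Regime (I)

The upper bound gives $R\le2\Psi=T^{o(1)}$. Put $\epsilon=\sqrt{\log\Psi/\log T}$. Then $\epsilon\to0$, and $T^\epsilon$ grows faster than every power of $\Psi$. Let $\mathcal E_a\in\mathcal G_a$ be the event that
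$$T^{-\epsilon}\le X_{-a}\le1-T^{-\epsilon}\quad\text{and}\quad\mathbb E[(X_{-a}-X_a)^+(T-N_a)\mid\mathcal G_a]\le T^\epsilon .$$
Assumption 1, (9) and Markov's inequality give $\sum_a\mathbb P(\mathcal E_a^c)\to0$.

Condition on $\mathcal G_a$, assume $\mathcal E_a$, and write $y=X_{-a}$ and $N=N_a$. For $0<\delta\le y/4$, the interval $[y-2\delta,y-\delta]$ has prior mass at least $\delta T^{-o(1)}$. It therefore contains a point $x'$ with
$$\mathbb P_{x'}(N\le T/2)\le\frac{T^{o(1)}}{T\delta^2}.$$

For a bounded stopping time $N$ and $E\in\mathcal F_N$, the change-of-measure inequality [Kaufmann et al., 2016, Lemma 1] gives
$$\mathbb E_x[N]\,\mathrm{kl}(x,x')\ge\mathrm{kl}(\mathbb P_x(E),\mathbb P_{x'}(E))\ge\mathbb P_x(E)\log\frac1{\mathbb P_{x'}(E)}-\log2.$$
Take $E=\{N\le T/2\}$ and fix a small $\eta>0$. By Markov's inequality, whenever $T\delta^2\ge1$, either $\mathbb E_xN\ge\eta T$ or
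$$\mathbb E_xN\ge\frac{(1-2\eta)\log(T\delta^2)-o(\log T)}{\mathrm{kl}(x,x')}.\tag{10}$$
In both uses below the right side is $o(T)$, so (10) holds in either case.

**Near ties.** Let $x=y+\Delta$ with $T^{\eta-1/2}\le\Delta\le\eta y(1-y)$, and take $\delta=\eta\Delta$. Then
$$\mathrm{kl}(x,x')\le(1+C\eta)\frac{\Delta^2}{2y(1-y)},\qquad g(x)\ge(1-C\eta)g(y).$$
The upper endpoint of the range of $\Delta$ is $T^{-o(1)}$. Integrating $\Delta\,\mathbb E_x[N]\,g(x)$ over the range gives at least $(1-C\eta)\frac12\psi(y)\log^2T$. Averaging over $y$ and summing over arms, near ties contribute at least $(1-C\eta)c_K\log^2T$ to (8).

**Distant arms.** These matter only along subsequences with $K\to\infty$. Then $K^{-(1+\eta)/\alpha}\le y\le\eta^2$ with probability tending to one. Consider $x\ge\eta$, which is disjoint from the near-tie range, and take $\delta=y/4$. For large $K$,
$$\mathrm{kl}(x,x')\le x\log(2/y)+1\le(1+C\eta)\,x\,\frac{\log K}{\alpha}.$$
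Since $x-y\ge(1-\eta)x$, (10) gives $(x-y)\mathbb E_xN\ge(1-C\eta)\alpha\log T/\log K$. These $x$ have prior mass $1-G(\eta)$.

Sum over arms, add the near ties, and let $\eta\to0$. This gives $R\ge(1-o(1))\Psi$.

### Regime (II)

Let $u_T=1/\log T$. With probability tending to one, $X_{-a}$ lies in the window $I$ of Appendix C, and two arms other than $a$ have failure rate below $u_T$. This event is in $\mathcal G_a$ and implies $X_{(2)}\le u_T$. Apply Lemma 4(c) conditionally to each term of (9):
$$R\ge K\big(j+\mathbb E\phi_j(TX_{-1}^{\alpha+1+j})-o(1)\big).$$
As in Appendix C, replacing $X_{-1}$ by $X_*$ changes the expectation by $o(1)$. Hence $R\ge(1-o(1))\Psi$.

### Regime (III)

Put $v=\max\{X_*,y_0\}$. The regret equals $T(y_0-X_*)^++\sum_a(X_a-v)N_a$. We have $v\le\max\{X_{-a},y_0\}$ and $(v-X_a)^+=(y_0-X_a)^+$. Hence $R\ge\Psi+\sum_a\mathbb E\Lambda_a$, where
$$\Lambda_a=\mathbb E\big[(X_a-\max\{X_{-a},y_0\})^+N_a-(y_0-X_a)^+N_a\ \big|\ \mathcal G_a\big].$$
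Since $T\,\mathbb E(y_0-X_a)^+=1$,
$$\Lambda_a=\mathbb E\big[(X_a-\max\{X_{-a},y_0\})^+N_a+(y_0-X_a)^+(T-N_a)\ \big|\ \mathcal G_a\big]-1.$$

Thus $\Lambda_a\ge-1$ always, and $\Lambda_a=0$ when $N_a=0$. When $X_{-a}\le1/\log T$, apply Lemma 4(c) with $y=y_0$ and $j=0$. There $\Phi\to1$, so $\Lambda_a\ge-o(1)$ uniformly. Also $K\,\mathbb P(X_{-a}>1/\log T)\to0$, because $K$ grows at least polynomially in $T$. Writing $A'=\sum_a\mathbb P(N_a\ge1)$, we obtain
$$R\ge\Psi-o(1)A'-o(1).$$
Counting only first pulls in (8) gives $R\ge cA'-o(1)$. Together these yield $R\ge(1-o(1))\Psi$. Since $R^*_{K,T}\le R^{\mathrm{DE}}_{K,T}$, Theorem 2 follows. ∎

## E Necessity Examples

### Proof of Proposition 1

In this algorithm the host plays an arm with the largest posterior mean $v$, and every other arm has delight $L\cdot\mathrm{EI}_a(v)$. With probability $\varepsilon_t$, an override samples among the arms with delight at least $\lambda$, in proportion to their delight.

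Suppose $v\le0.85$. Each fresh non-host arm then has delight at least $L(0.15)^2/2>L/100$, and no arm has delight above $L$. An override thus selects a previously tried arm with probability $O(T/K)$. Except with probability $O(T^2/K)$, the algorithm agrees with a variant whose overrides always select fresh arms while $v\le0.85$. We analyze this variant.

Let $b$ be the first arm pulled twice, if there is one. Until then $v\le2/3$, so the host makes this second pull and $b$'s first reward was a success. Let $E$ be the event that $\mu_b\le0.8$ and that $b$'s posterior mean lies in $(2/3,0.85]$ after every further pull.

Given the past, $E$ has an absolute probability $p>0$. To see this, suppose $b$'s rewards begin with four successes and a failure, followed by many repetitions of three successes and a failure. The posterior mean stays in the interval and approaches $3/4$. For $\mu_b$ near $3/4$, the strong law keeps it in the interval thereafter with positive probability.

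On $E$, arm $b$ remains the host, and every round pulls either $b$ or a fresh arm. If no arm is pulled twice, every pull is fresh. So the number $F$ of fresh pulls satisfies $\mathbb EF+\mathbb E[N_b;E]\ge pT$.

The expected number of failures is at least $\mathbb EF/2$, and also at least $\mathbb E[N_b;E]/5$. It is therefore at least $pT/7$. The Bayes regret of the original algorithm is at least
$$\frac{pT}{7}-O\Big(\frac{T^3}{K}\Big)-\frac{T}{K+1},$$
which proves the claim. ∎

### Proof of Proposition 2

Fix a small $\eta>0$. Let the two failure rates be $y\in[\eta,1-\eta]$ and $y+\Delta$, with $T^{\eta-1/2}\le\Delta\le T^{-\eta}$. Put
$$n_1=(1-\eta)\frac{2y(1-y)}{\Delta^2}\log(T\Delta)=o(T).$$
Apply Hoeffding's maximal inequality on dyadic blocks. With probability $1-o(1)$, uniformly in $y$ and $\Delta$, both arms satisfy $|f_n/n-X|\le2\sqrt{(\log\log T)/n}$ for all $1\le n\le T$. Work on this event.

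Let $y_1=y-C\sqrt{(\log T)/T}$ with $C$ large, so that $y-y_1=o(\Delta)$. By Lemma 6, the better arm has $\bar x_n>y_1$ and $U_n(y_1)\le T^{-2}$ for $n\ge T/3$. So it has $w_n>y_1$ at these times.

Now consider the worse arm after $1\le n\le n_1$ pulls. By Stirling's formula, its posterior density at $u$ is at least $c\sqrt n\,e^{-n\,\mathrm{kl}(f_n/n,u)}$. Let $\delta=\eta/(8\sqrt n)$. For $u\in[y_1-2\delta,y_1-\delta]$,
$$n\,\mathrm{kl}(f_n/n,u)\le(1-\eta)\log(T\Delta)+o(\log T).$$
For $n\le\log^2T$, the left side is at most $C_\eta\log\log T$. For larger $n$, both arguments of $\mathrm{kl}$ are $y+o(1)$, and the quadratic formula of Appendix A gives the bound.

Integrate over this interval and use $n^{-1/2}\ge\Delta T^{-o(1)}$. This gives
$$U_n(y_1)\ge T^{-1-o(1)}(T\Delta)^\eta>\lambda/L .$$
Hence the worse arm has $w_n<y_1$ for all $n\le n_1$; the case $n=0$ is immediate. Once the better arm has $T/3$ pulls, it cannot be pulled again until the worse arm has more than $n_1$. The worse arm therefore receives at least $n_1$ pulls.

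Integrate $\Delta n_1$ over $y$, $\Delta$ and the two labelings, and let $\eta\to0$. The Bayes regret is at least
$$(1-o(1))\cdot2\int_0^12y(1-y)\,dy\int_{T^{-1/2}}^1\frac{\log(T\Delta)}{\Delta}\,d\Delta=\Big(\frac14-o(1)\Big)\log^2T.$$
Theorem 2 gives $R^*_{2,T}\sim\frac16\log^2T$, so the ratio is at least $3/2-o(1)$. ∎
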